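# Distributed Nonconvex Regularized Empirical Risk Minimization in $\tilde\Theta(\epsilon^{-4/3})$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed empirical risk minimization (ERM) with a smooth, possibly nonconvex loss and a general convex regularizer. Lee, Lim, and Wright (2019) showed that $O(\epsilon^{-2})$ rounds of $O(d)$ communication yield an $\epsilon$-stationary point. We reduce this to $\tilde O(\epsilon^{-4/3})$ rounds, for any dimension, number of machines, and partition of the data, and without a Lipschitz Hessian. We also prove a lower bound for arbitrary randomized protocols that matches up to logarithmic factors. Under a Polyak–Łojasiewicz condition, our method converges linearly and the round count grows as the $2/3$ power of a trace condition number. The optimal method uses exponential local computation. For unregularized problems we also give a polynomial-time method that needs $\tilde O(\epsilon^{-3/2})$ rounds.

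## 1. Introduction

Suppose that instances $x_1,\dots,x_n\in\mathbb R^d$ are split arbitrarily among $K$ machines, which are to solve

$$
\min_{w\in\mathbb R^d}\ F(w):=f(w)+\Psi(w),\qquad f(w):=\sum_{i=1}^n\xi_i(x_i^\top w). \tag{1}
$$

The losses $\xi_i$ are smooth but need not be convex. The regularizer $\Psi$ is convex but need not be smooth. Since communication is usually the scarce resource, we measure an algorithm by its number of rounds of $O(d)$ communication.

Lee, Lim, and Wright (2019, Theorems 4–7) bounded this number for a distributed proximal quasi-Newton method. Under their general assumptions on (1), the method needs $O(\epsilon^{-2})$ rounds to reach an $\epsilon$-stationary point. Under convexity and quadratic growth it converges linearly.

The convex rates can be improved by acceleration. The general rate has, to our knowledge, not been improved without stronger smoothness or similarity assumptions. Indeed, the exponent $2$ is optimal for gradient methods on general smooth functions (Carmon et al., 2020a), and for zero-respecting distributed methods even with unlimited local work (Patel et al., 2022).

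In (1), however, a message of length $O(d)$ can carry an instance as well as a gradient. We send a random sample of instances once and use it to take long steps. The difficulty is that the iterates then depend on the sample, and in high dimension they may overfit it. We therefore define each step as the exact minimizer of a randomly perturbed finite problem. The samples that estimate the objective help us locate this minimizer, but they do not affect which point it is. They can thus be reused throughout the run.

### 1.1 Contributions

Let $L$ be the Lipschitz constant of $\nabla f$, let $\bar L\ge L$ be the trace constant defined in Section 1.3, and let $\Delta$ bound the initial objective gap.

- We determine the worst-case round complexity of finding an $\epsilon$-stationary point of (1). Up to logarithmic factors, it is
$$
\min\left\{\frac{L\Delta}{\epsilon^2},\ \Big(\frac{\bar L\Delta}{\epsilon^2}\Big)^{2/3}\right\}. \tag{2}
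$$
The first term is the known rate. The second is attained by our algorithm (Theorem 5). The lower bound holds for all randomized protocols, already with two machines (Theorem 7).
- We obtain linear convergence without convexity. Under a Polyak–Łojasiewicz (PL) condition with constant $\mu$, the round count is $\tilde O((\bar L/\mu)^{2/3}\log(1/\epsilon))$ (Theorem 6).
- For $\Psi=0$, we attain $\tilde O((\bar L\Delta/\epsilon^2)^{3/4})$ rounds in polynomial time (Theorem 8).

### 1.2 Organization

Section 2 presents the algorithm, and Section 3 states its guarantees and the lower bound. Section 4 gives the polynomial-time method. Sections 5 and 6 discuss related works and open questions. The proofs are in the appendices.

### 1.3 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants that may change between occurrences.

**Assumption 1.** The function $\Psi$ is closed, proper, convex, and known to the machines. Each $\xi_i'$ is $\beta_i$-Lipschitz. An instance $(x_i,\xi_i,\beta_i)$ can be described by $O(d)$ numbers. A point $w^0$ and a bound $\Delta\ge F(w^0)-F^*$ are given, where $F^*=\inf F$.

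The condition on instances holds whenever $\xi_i$ is a known loss with a label and a weight. It specializes the model of Lee et al., who allow one general loss function per machine. Define

$$
\bar L:=\sum_i\beta_i\|x_i\|^2,\qquad \mathcal G(w):=\operatorname{dist}\big(0,\nabla f(w)+\partial\Psi(w)\big).
$$

For an average of $1$-smooth losses on instances of norm at most one, $\bar L\le1$.

We call $w$ *$\epsilon$-stationary* if $\mathcal G(w)\le\epsilon$. Because the proximal map is nonexpansive, $\mathcal G(w)$ bounds the norm of the proximal gradient step, which is the measure used by Lee et al.

## 2. Algorithm

Each iteration approximately minimizes $F$ over a ball around the current point. The parameters are an integer $J\ge1$ and a logarithmic factor $\Lambda\ge J+1$. With $C_0$ a large absolute constant, set

$$
\eta=4^{-J},\qquad \rho_j=2^{-j},\qquad \tau_j=\frac{\eta\rho_j^2}{\Lambda},\qquad m=\Big\lceil \frac{C_0\Lambda^4}{\eta^2}\Big\rceil .
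$$

### 2.1 Communication Cost Model

A round is a broadcast or an allreduce of $O(d)$ numbers. Local computation is not charged. An *evaluation*, meaning the computation of $f$ and $\nabla f$ at one point, takes two rounds.

We sample instance $i$ with probability $p_i=\beta_i\|x_i\|^2/\bar L$. This takes $O(1)$ rounds. Each machine draws an exponential variable whose rate is its total probability mass, and the machine with the smallest draw samples and broadcasts one of its instances.

At the start we draw three independent samples $S_0,S_1,S_2$, each consisting of $m$ independent instances. The first machine then performs all computations other than evaluations.

### 2.2 Constructing the Models

Write $\mathbb E$ for expectation over $i\sim p$, and $\mathbb E_S$ for the average over a sample $S$. For $p_i>0$, let $u_i=x_i/\|x_i\|$ and $\phi_i(w)=\xi_i(x_i^\top w)/p_i$.

Consider a ball with center $c\in\operatorname{dom}\Psi$ and radius $R$. We map it to the unit ball $\mathbb B$ and divide the objective by $\bar LR^2$, keeping the same symbols. In these units,

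$$
\big|(\nabla\phi_i(w)-\nabla\phi_i(a))^\top h\big|\le|u_i^\top(w-a)|\,|u_i^\top h|. \tag{3}
$$

For an *anchor* $a$, let $r_{i,a}(w)=\phi_i(w)-\phi_i(a)-\nabla\phi_i(a)^\top(w-a)$, and define

$$
f_{S,a}(w):=f(a)+\nabla f(a)^\top(w-a)+\mathbb E_S\,r_{i,a}(w). \tag{4}
$$

One evaluation at $a$ makes this function available. Instances with $p_i=0$ contribute affine terms, so replacing $\mathbb E_S$ by $\mathbb E$ in (4) gives $f$ exactly.

The sample $S_0$ defines the seminorm $N(h)=(\mathbb E_{S_0}(u_i^\top h)^4)^{1/4}$ and a tree of anchors. The root, at level $0$, is the origin. For $1\le j\le J$, level $j$ is a maximal $\rho_j$-separated subset of $\mathbb B$ with respect to $N$. Each node at level $j$ is assigned a parent at $N$-distance at most $\rho_{j-1}$. A leaf $v$ has the convex cell

$$
\mathcal K_v=\{w\in\mathbb B:N(w-v)\le\rho_J\}.
$$

These cells cover $\mathbb B$. We delete the leaves whose cells miss $\operatorname{dom}\Psi$, and then the nodes with no remaining leaf below them.

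### 2.3 Solving the Subproblem

For each leaf $v$, define

$$
M_v(w)=f(v)+\nabla f(v)^\top(w-v)+\Psi(w)+\tfrac\eta2\|w\|^2,\qquad w_v=\arg\min_{\mathcal K_v}M_v .
$$

Give every non-root node $y$ a fresh independent *shift* $E_y\sim\mathrm{Exp}(1)$. Let $v_l$ be the ancestor of $v$ at level $l$. The *score* of $v$ is

$$
s(v)=M_v(w_v)-\sum_{l=1}^J\tau_lE_{v_l}.
$$

Almost surely a unique leaf $v^*$ has the smallest score $s^*$. Our target is $w_{v^*}$, which does not depend on $S_1$ or $S_2$.

An exact score costs one evaluation, so we estimate scores from coarser anchors. Let $M_v^{S,a}$ be $M_v$ with $f$ replaced by $f_{S,a}$. For $j<J$, define

$$
\hat w_{j,v}=\arg\min_{\mathcal K_v}M_v^{S_1,v_j},\qquad 
\hat s_j(v)=M_v^{S_2,v_j}(\hat w_{j,v})-\sum_{l=1}^J\tau_lE_{v_l}.
$$

> **Algorithm 1: minimization over the ball with center $c$ and radius $R$**
>
> 1. Draw the shifts, and let $\mathcal A_0$ contain only the root.
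> 2. For $j=0,\dots,J-1$:
>    - Evaluate every node in $\mathcal A_j$.
>    - Compute $\hat s_j(v)$ for all leaves below $\mathcal A_j$. Let $b_j$ be the smallest value.
>    - Let $\mathcal A_{j+1}$ consist of the ancestors $v_{j+1}$ of those leaves with $\hat s_j(v)\le b_j+\tau_{j+1}/4$.
> 3. Evaluate the leaves in $\mathcal A_J$. For the leaf $v$ of smallest score, return $w_v$ in the original coordinates.

### 2.4 Sufficient Function Decrease

Let $C_1$ be the absolute constant of Lemma 4 below. The outer method works in the original units.

> **Algorithm 2: finding an $\epsilon$-stationary point**
>
> 1. Draw $S_0,S_1,S_2$. Set $c=w^0$ and $R=\epsilon/(8C_1\eta\bar L)$.
> 2. Obtain $w$ from Algorithm 1. If $F(w)\le F(c)-\epsilon R/8$, set $c=w$ and repeat this step.
> 3. Run proximal gradient from $c$ with step size $1/\bar L$. Return the endpoint of the first step of length at most $\epsilon/(2\bar L)$.

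### 2.5 Cost Analysis

Sampling takes $O(m)$ rounds, and a call to Algorithm 1 takes $O(\sum_j|\mathcal A_j|)$ rounds. We will see that the sets $\mathcal A_j$ have constant size on average.

The local cost is large. The tree can have $\exp(O(1/\eta))$ leaves, and each requires the solution of convex subproblems. Algorithm 2 settles the communication complexity, but it is not a practical solver.

## 3. Convergence Rate and Communication Complexity Analysis

We first show that $N$ controls fourth moments of the full data in all directions at once. This allows the iterates to depend on $S_0$.

**Lemma 1.** With probability at least $1-e^{-\Lambda}$,

$$
\mathbb E(u_i^\top h)^4\le2N(h)^4+\eta^2\|h\|^4\qquad\text{for all }h\in\mathbb R^d. \tag{5}
$$

For a node $y$, let $\operatorname{gap}(y)$ be the minimum of $s(v)-s^*$ over the leaves $v$ below or equal to $y$. The shifts ensure that few nodes have a small gap.

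**Lemma 2.** For $1\le l\le J$, let $Z_l(t)$ count the level-$l$ nodes with gap at most $t\tau_l$. Then

$$
\Pr(Z_l(t)>k)\le(1-e^{-t})^k\qquad\text{for all integers }k\ge0.
$$

Moreover, the sum of $e^{-2\operatorname{gap}(y)/\tau_l}$ over level $l$ has expectation at most $2$.

The second assertion permits a union bound whose cost does not depend on the size of the tree. This gives the central estimate.

**Lemma 3.** Fix $S_0$ satisfying (5), and fix $c$ and $R$. With probability at least $1-10J^2e^{-\Lambda}$ over $S_1$, $S_2$, and the shifts, all $j<J$ and all leaves $v$ satisfy

$$
\hat s_j(v)\ge s^*+\tfrac12\operatorname{gap}(v)-\tfrac18\tau_{j+1},\qquad 
\hat s_j(v^*)\le s^*+\tfrac18\tau_{j+1}. \tag{6}
$$

**Lemma 4.** Let $\delta\in(0,1/2)$ and $\Lambda\ge C\log(T/(\eta\delta))$. Make at most $T$ calls to Algorithm 1 with the same samples. Each center and radius may depend on the problem data and on earlier outputs. With probability at least $1-\delta$, every call returns a point $w$ in its ball with

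$$
F(w)\le\min_{\|z-c\|\le R}F(z)+C_1\eta\bar LR^2, \tag{7}
$$

and the total number of rounds is $O(\Lambda^4\eta^{-2}+JT)$.

Balancing these two costs gives the main result.

**Theorem 5.** Let Assumption 1 hold, let $\delta\in(0,1/2)$, and put $Q=\max\{2,\bar L\Delta/\epsilon^2\}$. With probability at least $1-\delta$, an $\epsilon$-stationary point of (1) can be found in

$$
O\big(Q^{2/3}\log^2(Q/\delta)\big)
$$

rounds of $O(d)$ communication. The hidden constant is absolute.

Proximal gradient with step size $1/L$ needs $O(1+L\Delta/\epsilon^2)$ rounds, so the better of the two methods attains (2). Up to logarithms, Theorem 5 is the better one when $L\Delta/\epsilon^2>(\bar L/L)^2$.

**Theorem 6.** Suppose in addition that $\mathcal G(w)^2\ge2\mu(F(w)-F^*)$ on $\operatorname{dom}\Psi$. Put $\kappa=\max\{2,\bar L/\mu\}$ and, for $\epsilon<\Delta$, put $r=\lceil\log_2(\Delta/\epsilon)\rceil$. With probability at least $1-\delta$, a point with $F(w)-F^*\le\epsilon$ can be found in

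$$
O\big(\kappa^{2/3}\,r\log^2(\kappa r/\delta)\big)
$$

rounds.

Convexity and quadratic growth imply this PL condition, so it is weaker than the hypothesis of Theorem 5 of Lee et al. For general smooth PL functions, gradient methods need a number of steps linear in $L/\mu$ (Yue et al., 2023). For convex problems, accelerated gradient has a better exponent than Theorem 6, and we claim no improvement there.

Neither term of (2) can be reduced.

**Theorem 7.** Let $L\le\bar L$, $\Delta$, and $\epsilon$ be positive, and suppose that the quantity $B$ in (2) exceeds an absolute constant. There is a family of two-machine problems (1), with a common $\Psi$ and $w^0$ and with $d\le\log^CB$, that has the following properties.

1. Every problem satisfies Assumption 1 with constants at most $L$, $\bar L$, and $\Delta$. Up to a common rescaling, every instance has a description of $\log^CB$ bits.
2. Any randomized protocol that finds an $\epsilon$-stationary point with probability at least $2/3$ on every problem in the family must communicate at least $B/\log^CB$ bits.

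With numbers of polylogarithmic length, $\tilde\Omega(B)$ rounds are therefore necessary. Optimality here refers to the worst case over $d$ and over convex, possibly nonseparable, regularizers.

Our upper bound does not rely on infinite precision. If evaluations are rounded deterministically to normalized accuracy $\eta^2/(C\Lambda)$, we define the scores from the rounded values. The proof of Lemma 3 leaves a margin of $\tau_{j+1}/32$, which absorbs this error.

## 4. A Polynomial-Time Method for the Unregularized Problem

When $\Psi=0$, a different sample-independent target is available: the trajectory of noisy gradient descent. The machines draft many steps of this trajectory from the model (4). They then accept or reject the whole draft by communicating $O(1)$ scalars.

**Theorem 8.** Let Assumption 1 hold with $\Psi=0$, and suppose that the machines share random coins. With probability at least $2/3$, an $\epsilon$-stationary point can be found in $Q^{3/4}\log^{C}(nQ+2)$ rounds, up to an absolute constant. The number of arithmetic operations and loss evaluations is polynomial in $n$, $d$, and $Q$.

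Appendix C gives the method and its analysis.

## 5. Related Works

**Distributed and nonconvex optimization.** Counting rounds with free local computation follows Arjevani and Shamir (2015). The model (4) is that of SVRG (Johnson and Zhang, 2013) and DANE (Shamir et al., 2014). Ball subproblems were used for convex acceleration by Carmon et al. (2020b).

Similarity between machines reduces the constant in front of $\epsilon^{-2}$ (Patel et al., 2022). It can also be created by sampling, as in statistical preconditioning (Hendrikx et al., 2020). Under Assumption 1 alone, a covering argument for uniform Hessian concentration costs a factor of $d$ in the sample size. Theorem 5 avoids this factor.

With a Lipschitz Hessian, Mokhtari and Patitucci (2026) obtain $O(\min\{\epsilon^{-7/4},d^{1/3}\epsilon^{-3/2}\})$ gradient evaluations for unregularized problems. Our exponent is smaller and needs less smoothness, but it uses access to instances.

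**Sample reuse.** The closest idea is that of Jin et al. (2025). They reuse samples across subproblems by making each output nearly independent of the sample, which is related to replicability (Impagliazzo et al., 2022). Their framework requires a high-accuracy subproblem solver, such as is available for strongly convex subproblems. Our subproblems are nonconvex and may have exponentially many nearly optimal solutions. Algorithm 1 selects a canonical one.

Lemma 2 is a known property of exponential shifts (Miller et al., 2013; Elkin and Neiman, 2017). Randomizing at every scale of a net resembles algorithmic chaining (Gaillard and Gerchinovitz, 2015). Theorem 8 draws on speculative sampling (Leviathan et al., 2023) and on rejection sampling with estimated likelihood ratios (Beskos and Roberts, 2005).

**Lower bounds.** Hidden-path constructions for stationary points go back to Vavasis (1993). The oracle exponent $2$ is now known to be optimal in fixed dimension (arXiv:2612.39689). Such bounds restrict the information an algorithm receives, whereas Theorem 7 permits arbitrary messages.

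We follow Babichenko et al. (2019) and Babichenko and Rubinstein (2020) in lifting a local search problem to communication. The Fourier representation by ridge functions is in the spirit of Barron (1993).

## 6. Conclusions

Sending instances as well as gradients lowers the round complexity of nonconvex regularized ERM from $\epsilon^{-2}$ to $\epsilon^{-4/3}$, and no protocol has a better exponent in the worst case. We do not know whether $4/3$ is attainable in polynomial time, or whether the exponent in Theorem 6 is optimal.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. STOC, 2019.
- Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
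- A. Beskos and G. Roberts. Exact simulation of diffusions. Ann. Appl. Probab., 2005.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020a.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020b.
- A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.
- M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. SODA, 2017.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
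- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.
- Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- C. Lee, C. H. Lim, and S. J. Wright. A distributed quasi-Newton algorithm for primal and dual regularized empirical risk minimization. arXiv:1912.06508, 2019.
- Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. Proc. AMS, 1986.
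- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
- P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

## Appendix A. Proofs of the Upper Bounds

We use three standard facts.

**(F1) Vector Bernstein inequality** (Pinelis, 1994). Let $Y_1,\dots,Y_m$ be i.i.d. in a Euclidean space, with norm at most $b$ and second moment at most $\sigma^2$. With probability at least $1-2e^{-t}$, their average is within $C(\sigma\sqrt{t/m}+bt/m)$ of its mean.

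**(F2) Intrinsic matrix Bernstein inequality** (Tropp, 2015, Chapter 7). Let $X_k$ be independent, centered, symmetric matrices with $\|X_k\|\le b$. Suppose $\sum_k\mathbb EX_k^2\preceq V$, and put $\nu=\|V\|$. For $t\ge\sqrt\nu+b/3$,

$$
\Pr\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge t\Big)\le \frac{C\operatorname{tr}V}{\nu}\exp\Big(-\frac{t^2/2}{\nu+bt/3}\Big).
$$

**(F3) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $N$ be a seminorm and $\zeta$ a standard Gaussian vector. A subset of $\mathbb B$ that is $\rho$-separated in $N$ has at most $\exp(C(\mathbb EN(\zeta))^2/\rho^2)$ elements.

For our seminorm, $\mathbb EN(\zeta)\le3^{1/4}$. Hence level $l$ has at most $\exp(C4^l)$ nodes.

### A.1 Proof of Lemma 1

Let $z_i=u_i\otimes u_i$, $\Sigma=\mathbb Ez_iz_i^\top$, and $A=\Sigma+\eta^2I$. Put $Y_i=A^{-1/2}z_iz_i^\top A^{-1/2}$. Since $\|z_i\|=1$,

$$
\|Y_i\|\le\eta^{-2},\qquad Y_i^2\preceq\eta^{-2}Y_i,\qquad \mathbb EY_i\preceq I,\qquad \operatorname{tr}\mathbb EY_i\le\eta^{-2}.
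$$

Apply (F2) to the matrices $(\mathbb EY_i-Y_i)/m$ for $i\in S_0$, with $b=\nu=1/(m\eta^2)$ and $t=1/2$. For $V$, take $\nu\,\mathbb EY_i$ with its largest eigenvalue raised to $\nu$. The failure probability is at most

$$
C(1+\eta^{-2})e^{-m\eta^2/10}\le e^{-\Lambda}.
$$

Outside this event, $\Sigma-\mathbb E_{S_0}z_iz_i^\top\preceq A/2$. Equivalently, $\Sigma\preceq2\mathbb E_{S_0}z_iz_i^\top+\eta^2I$. Evaluating this quadratic form at $h\otimes h$ gives (5). ∎

### A.2 Proof of Lemma 2

Condition on all shifts outside level $l$. The smallest score below a level-$l$ node $y$ is then $-\tau_lY_y$, where $Y_y$ is $E_y$ plus a constant.

We may assume that $k\ge1$ and that the level has more than $k$ nodes. Condition further on which $k$ of the $Y_y$ are largest, and on the values of all the others. Let $z$ be the largest of those other values.

The top $k$ variables are independent, and each is conditioned to exceed $z$. By memorylessness, each exceeds $z+t$ with probability at least $e^{-t}$. The event $Z_l(t)>k$ requires that none does, which proves the tail bound.

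It follows that $Z_l(t)$ has mean at most $e^t$. The second assertion follows from the identity

$$
\sum_ye^{-2\operatorname{gap}(y)/\tau_l}=\int_0^\infty2e^{-2t}Z_l(t)\,dt. \qquad ∎
$$

### A.3 Proof of Lemma 3

By (5) and $\eta\le\rho_j^2$, any $w,w'\in\mathbb B$ with $N(w-w')\le2\rho_j$ satisfy

$$
\big(\mathbb E(u_i^\top(w-w'))^4\big)^{1/4}\le(48\rho_j^4)^{1/4}\le3\rho_j. \tag{8}
$$

All descendants of a level-$j$ node, and their convex combinations, are within $N$-distance $2\rho_j$ of that node.

*Step 1: decomposing the error.* Condition on $S_1$ and the shifts. Fix $j$ and a leaf $v$, and write $a=v_j$ and $\hat w=\hat w_{j,v}$. Since $r_{i,a}(a)=0$,

$$
M_v^{S_2,a}(\hat w)-M_v(\hat w)
=(\mathbb E_{S_2}-\mathbb E)\Big[\sum_{l=j+1}^J\big(r_{i,a}(v_l)-r_{i,a}(v_{l-1})\big)+\nabla r_{i,a}(v)^\top(\hat w-v)\Big]. \tag{9}
$$

Attach the $l$th summand to the node $v_l$, and attach the last term to $v$. Each term is determined by $j$ and its node.

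The $l$th summand is the average of

$$
(\nabla\phi_i(w)-\nabla\phi_i(a))^\top(v_l-v_{l-1})
$$

over $w$ in the segment from $v_{l-1}$ to $v_l$. The last term has the same form, with $w=v$ and increment $\hat w-v$. By (3), (8), and Cauchy–Schwarz, a term attached to level $l$ has absolute value at most $4$ and second moment at most $(9\rho_j\rho_l)^2$.

*Step 2: a weighted union bound.* For a term attached to a level-$l$ node $y$, apply (F1) with $t=\Lambda+2\operatorname{gap}(y)/\tau_l$. Its deviation is at most

$$
C\rho_j\rho_l\sqrt{\frac tm}+\frac{Ct}m
\le\frac{\tau_lt}{128\Lambda}+\frac{C\Lambda^2\rho_j^2}{\eta m}+\frac{Ct}m
\le\frac{\tau_lt+\tau_{j+1}}{64\Lambda}.
$$

The first inequality uses the AM–GM inequality and $\rho_l^2/\tau_l=\Lambda/\eta$. The second uses $\tau_l\ge\eta^2/\Lambda$ and the choice of $m$, with $C_0$ large.

This bound fails with probability at most $2e^{-\Lambda}e^{-2\operatorname{gap}(y)/\tau_l}$. Sum over $j$ and all terms, and then average over the shifts using Lemma 2. The total failure probability is at most $4J(J+1)e^{-\Lambda}$.

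There are at most $\Lambda$ terms in (9). Their nodes have gap at most $\operatorname{gap}(v)$, and their values of $\tau_l$ sum to at most $\frac73\tau_{j+1}$. Thus, simultaneously for all $j$ and $v$,

$$
\big|M_v^{S_2,a}(\hat w)-M_v(\hat w)\big|\le\frac{\tau_{j+1}}{16}+\frac{\operatorname{gap}(v)}{32}. \tag{10}
$$

Since $M_v(\hat w)\ge M_v(w_v)$, the first inequality in (6) follows.

*Step 3: the best leaf.* Now condition only on the shifts, and take $v=v^*$. The function $M_v^{S_1,a}-M_v$ is affine, with slope

$$
q=(\mathbb E_{S_1}-\mathbb E)\big(\nabla\phi_i(v)-\nabla\phi_i(a)\big).
$$

The averaged vectors have norm at most $2$ and second moment at most $9\rho_j^2$. By (F1) and $\Lambda/m\le\rho_j^2$, we have $\|q\|^2\le C\rho_j^2\Lambda/m$ for every $j$, except with probability $2Je^{-\Lambda}$.

The point $\hat w$ minimizes the $\eta$-strongly convex function $M_v^{S_1,a}$ on $\mathcal K_v$. Therefore

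$$
M_v(\hat w)-M_v(w_v)\le q^\top(w_v-\hat w)-\frac\eta2\|w_v-\hat w\|^2\le\frac{\|q\|^2}{2\eta}\le\frac{\tau_{j+1}}{32}.
$$

Together with (10) and $\operatorname{gap}(v^*)=0$, this gives the second inequality in (6). ∎

### A.4 Proof of Lemma 4

*One call.* Suppose that (6) holds and that $v^*$ lies below $\mathcal A_j$. Then $|b_j-s^*|\le\tau_{j+1}/8$, so $v^*$ passes the test in Algorithm 1. Every leaf that passes satisfies

$$
\tfrac12\operatorname{gap}(v)\le b_j+\tfrac14\tau_{j+1}-s^*+\tfrac18\tau_{j+1}\le\tfrac12\tau_{j+1}.
$$

By induction, the algorithm returns exactly $w_{v^*}$, and $|\mathcal A_l|\le Z_l(1)$ for every $l\ge1$.

*Reusing the samples.* Fix $S_0$ satisfying (5). Consider an ideal run that uses the same shifts as the actual run and returns $w_{v^*}$ in every call. Its centers and radii are independent of $S_1$ and $S_2$.

Lemma 3 and a union bound show that (6) holds in all calls of the ideal run, except with probability $10TJ^2e^{-\Lambda}$. On this event, induction over the calls shows that the actual run equals the ideal run. It remains to analyze the ideal run.

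*Rounds.* Conditionally on earlier calls, $Z_l(1)$ is dominated by a geometric variable with success probability $1/e$. Hence $e^{Z_l(1)/4}$ has conditional mean at most $e$. By Markov's inequality, the sum of $Z_l(1)$ over all calls is at most $4(T+\Lambda)$, except with probability $e^{-\Lambda}$. The total number of rounds is $O(m+J(T+\Lambda))=O(m+JT)$.

*Accuracy.* By (F3), all level-$l$ shifts in a call are at most $C4^l+\Lambda$, except with probability $e^{-\Lambda}$. Every leaf then satisfies

$$
0\le\sum_l\tau_lE_{v_l}\le C\eta J/\Lambda+\eta/3\le C\eta.
$$

By (3) and (8), the linearization of $f$ at $v$ has error at most $9\eta/2$ on $\mathcal K_v$. Thus $|M_v-F|\le5\eta$ on $\mathcal K_v\cap\operatorname{dom}\Psi$. Since the cells cover $\mathbb B\cap\operatorname{dom}\Psi$, we get $F(w_{v^*})\le\min_{\mathbb B}F+C_1\eta$. Undoing the normalization gives (7).

All failure probabilities sum to at most $CTJ^2e^{-\Lambda}\le\delta$. ∎

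### A.5 Proofs of Theorems 5 and 6

Let $p$ be the proximal gradient step at $w$ with step size $1/\bar L$. Its optimality condition is $-\nabla f(w)-\bar Lp\in\partial\Psi(w+p)$. Smoothness of $f$ and convexity of $\Psi$ then give

$$
\mathcal G(w+p)\le2\bar L\|p\|,\qquad 
F(w+\theta p)\le F(w)-\tfrac12\theta\bar L\|p\|^2\quad(0\le\theta\le1). \tag{11}
$$

In particular, the output of Algorithm 2 is $\epsilon$-stationary.

Assume that (7) holds in every call. The error term there equals $\epsilon R/8$. Step 2 accepts at most $8\Delta/(\epsilon R)\le64C_1\eta Q$ moves. When it rejects a move,

$$
\min_{\|z-c\|\le R}F(z)>F(c)-\epsilon R/4. \tag{12}
$$

While the steps in Step 3 are longer than $\epsilon/(2\bar L)$, (11) shows that the point at arc length $t$ on their polygonal path has value at most $F(c)-\epsilon t/4$. By (12), this path cannot reach length $R$. Step 3 therefore stops within $\lceil2\bar LR/\epsilon\rceil=O(1/\eta)$ steps.

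Take $\Lambda=C\log(Q/\delta)$. If $\Lambda\ge Q^{1/3}$, proximal gradient alone needs $O(Q)=O(\Lambda Q^{2/3})$ rounds. Otherwise choose $J\ge1$ such that

$$
\tfrac14\Lambda Q^{-1/3}<\eta\le\Lambda Q^{-1/3},
$$

and apply Lemma 4 with $T=\lceil64C_1\eta Q\rceil+1$. The number of rounds is

$$
O(\Lambda^4\eta^{-2}+\Lambda\eta Q+\eta^{-1})=O(\Lambda^2Q^{2/3}).
$$

This proves Theorem 5.

For Theorem 6, suppose that the current gap is at most $\Delta'$. Apply Theorem 5 with tolerance $\sqrt{\mu\Delta'}$ and failure probability $\delta/r$. Then $Q=\kappa$, and the PL condition bounds the new gap by $\Delta'/2$. Repeat this $r$ times. ∎

## Appendix B. Proof of Theorem 7

Let $P=2^J$ with $J$ large. Notation in this appendix is local, and $\mathsf p$ denotes a fixed polynomial in $J$ that may change between occurrences. We construct problems that require $\Omega(P)$ bits and have

$$
d,\ L,\ \epsilon^{-1}\le\mathsf p,\qquad \Delta\le\mathsf pP,\qquad \bar L\le\mathsf p\sqrt P. \tag{13}
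$$

### B.1 A Hard Search Problem

Let $D$ be the power of two in $[J,2J)$. A table has $N=PD=2^b$ cells, with names in $\{\pm1\}^b$. We identify a set of $D$ cells with the increasing list of their names, a string in $\{\pm1\}^k$ with $k=Db$. Each cell holds a word of $3k+J$ bits.

The table is *valid* if its cells have a partition into $D$-sets $e_1,\dots,e_P$, called *keys*, such that:

- $e_1$ consists of the first $D$ cells;
- the XOR of the words in $e_t$ encodes $(0^{2k},t,e_{t+1})$, where $e_{P+1}=e_1$;
- no other $D$-set has an XOR that begins with $0^{2k}$.

The task is to output $e_P$. On an invalid table, every output is correct.

**Lemma 9.** For large $J$, no randomized algorithm that reads at most $q=P/4$ cells solves this task with probability at least $1/2$ on every table.

*Proof.* Choose the partition uniformly subject to the first condition, and choose the words uniformly subject to the second. A $D$-set that is not a key contains no whole key, so its XOR is uniform. The table is therefore valid except with probability $2^{-k}$.

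Fix a deterministic algorithm that makes $q$ distinct queries. Its answers can be generated as fresh uniform words, except that a query completing a key receives the forced word. Define a modified run in which query $i$ receives the forced word only if it completes a key $e_t$ with $t\le i$.

In the modified run, the first $i$ queries depend only on the fresh words and on $e_1,\dots,e_i$. The output depends only on the fresh words and on $e_1,\dots,e_{q+1}$.

The two runs agree unless some $e_t$ with $t\ge2$ lies among the first $i=\min\{t-1,q\}$ queries of the modified run. Given $e_1,\dots,e_i$ and the fresh words, $e_t$ is a uniform $D$-subset of at least $N/2$ cells. So the runs differ with probability at most $P(2q/N)^D\le D^{-D}$.

Similarly, the modified run outputs $e_P$ with probability at most $(2D/N)^D$. The overall success probability is $o(1)$, and Yao's principle completes the proof. ∎

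We use the following case of Chattopadhyay et al. (2019, Theorem 1.2). Take a search problem on $n'$ bits. Replace each bit by the inner product modulo two of two $b'$-bit strings, one held by each machine, where $b'=\lceil C\log n'\rceil$. The resulting public-coin communication complexity with error $1/3$ is $\Omega((q'-O(1))b')$, where $q'$ is the randomized query complexity with error $1/3+2^{-\Omega(b')}$.

By Lemma 9, the lifted task requires $\Omega(P)$ bits. In it, each machine holds at most $\mathsf p$ *columns* $U:\{\pm1\}^b\to\{\pm1\}$. The word in a cell is a fixed function of the column entries at that cell. From now on, the table is valid.

### B.2 A Penalty Lemma

We consider $C^2$ functions on boxes in $[-2,2]^r$, with $r\le\mathsf p$. Each coordinate has a weight $W_i\in[1,P]$, and we write $\|u\|_W=\sum_iW_i|u_i|$. One block of $k$ coordinates is called $\mathrm{out}_J$.

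A function $H$ is *tame* if

$$
|\partial_iH|\le\mathsf pW_i,\qquad|\partial_i\partial_lH|\le\mathsf p\min\{W_i,W_l\}.
$$

It is *steep* if every point with $\operatorname{sgn}(\mathrm{out}_J)\ne e_P$ has a nonzero feasible direction $u$ with $\nabla H^\top u\le-\|u\|_W/\mathsf p$.

**Lemma 10.** Let $H(x,v)$ be tame, with each $v_i$ ranging over $[-2,2]$. Let the functions $\lambda_i(x)\in[-1,1]$ be $C^2$, with first and second derivatives bounded by $\mathsf p$. Suppose that $\lambda_i$ depends only on coordinates with the same weight as $v_i$. If $H(x,\lambda(x))$ is steep, then

$$
H(x,v)+M\sum_iW_i\big(v_i-\lambda_i(x)\big)^2
$$

is tame and steep for some $M\le\mathsf p$ that depends only on these polynomial bounds.

*Proof.* Tameness follows by differentiation. For steepness, let $\vartheta\le1/2$ be an inverse polynomial chosen below.

Suppose first that $|v_i-\lambda_i(x)|\ge\vartheta$ for some $i$. Move $v_i$ toward $\lambda_i(x)$ at unit speed. The derivative is at most $(\mathsf p-2M\vartheta)W_i$, which is at most $-W_i$ for large $M$.

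Otherwise $v$ is interior. Take a steep direction $u$ for $H(x,\lambda(x))$, and let $\hat u=(u,\lambda'(x)u)$. This direction is feasible, and $\|\hat u\|_W\le\mathsf p\|u\|_W$. The penalty has zero derivative along $\hat u$. By tameness,

$$
\nabla H(x,v)^\top\hat u\le\nabla H(x,\lambda(x))^\top\hat u+\mathsf p\vartheta\|\hat u\|_W .
$$

The first term on the right is at most $-\|u\|_W/\mathsf p$. A sufficiently small $\vartheta$ gives steepness. ∎

### B.3 Encoding the Search in a Smooth Function

**Variables.** We use *registers* $\mathrm{out}_0,\dots,\mathrm{out}_J$ and $\mathrm{mid}_1,\dots,\mathrm{mid}_J$, each ranging over $[-1,1]^k$. A register with index $j$ has weight $2^j$. For a register $x$, put $\theta(x)=\sum_l(1-|x_l|)$.

Fix nonincreasing $C^2$ functions $\chi,h,\omega:\mathbb R\to[0,1]$ such that:

- $\chi=1$ on $(-\infty,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$;
- $h'\le-1$ on $[\frac18,\frac14]$ and $h=0$ on $[\frac38,\infty)$;
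- $\omega=1$ on $(-\infty,\frac38]$ and $\omega=0$ on $[\frac12,\infty)$.

Also fix a $C^2$ function $\sigma:\mathbb R\to[-1,1]$ with $\sigma(z)=\operatorname{sgn}z$ for $|z|\ge\frac12$. We apply it coordinatewise.

For each register $x$, each of its $D$ name positions, and each column $U$, introduce a *claim* $v_i\in[-2,2]$ with the same weight as $x$. Its *true value* is

$$
\lambda_i(x)=\omega(\theta(x))\,U(\text{the name in that position of }\operatorname{sgn}x).
$$

The factor $\omega$ vanishes near every sign change, so these functions meet the conditions of Lemma 10.

Consider the Boolean procedure that takes a string and claimed column entries, and checks that the string is increasing and that the claimed XOR has the form $(0^{2k},t,e')$. Let $\mathrm{Val}_t$ be the multilinear extension of the indicator that it succeeds with index $t$. Let $\mathrm{Next}$ be the multilinear extension of its output $e'$, taken to be $0$ on failure. We evaluate both at $(\sigma(x),\sigma(v))$.

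A *test* "$x$ holds $e_t$" has a gate $g=\chi(\theta(x))\mathrm{Val}_t$ and a bonus $\tilde h=h(\theta(x))\mathrm{Val}_t$. These formulas do not depend on the columns. With true claims and $r=\|x-e_t\|_1=k-e_t^\top x$, validity of the table gives

$$
g=\chi(r),\qquad \tilde h=h(r),\qquad\text{and}\qquad r<\tfrac38\ \Rightarrow\ \sigma(x)=e_t,\ \ \mathrm{Next}=e_{t+1}. \tag{14}
$$

**A decision tree.** Define $\mathcal T(j,a)$ recursively.

- Its root tests whether $\mathrm{out}_j$ holds $e_{a+2^j}$. The yes-child is a leaf.
- If $j=0$, the no-child is a leaf.
- If $j>0$, the no-child tests whether $\mathrm{mid}_j$ holds $e_{a+2^{j-1}}$. Its no-subtree is $\mathcal T(j-1,a)$, and its yes-subtree is $\mathcal T(j-1,a+2^{j-1})$.

We use the tree $\mathcal T(J,0)$. Along any path, the tested registers are distinct and their weights are nonincreasing.

The yes-child of the root is the *final leaf*. For any other leaf, its *target* is the last test on its path that was answered no. We give each such leaf a *hint* $y\in[-1,1]^k$ as follows.

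- The yes-leaf of $\mathcal T(j,a)$, for $j<J$, has $y=\sigma(\mathrm{out}_j)$. Its target tests $\mathrm{mid}_{j+1}$ or $\mathrm{out}_{j+1}$ for the same key $e_{a+2^j}$.
- The no-leaf of $\mathcal T(0,a)$ has its parent as target, with key $e_{a+1}$. If $a=0$, set $y=e_1$. Otherwise the last test answered yes concerned $e_a$, and $y$ is the value of $\mathrm{Next}$ for that test's register.

By (14), the following holds when claims are true.

> (∗) If all tests answered yes on the path to a leaf have positive gates, then its hint equals the key of its target.

**Values.** At the final leaf, set $V=A=0$. At any other leaf, whose target has register $x$ of weight $W$, set

$$
V=-W\,\frac{k+y^\top x}{2k},\qquad A=W.
$$

At a test of weight $W$, set

$$
V=-W\tilde h+(1-g)V_{\rm no}+g\,(V_{\rm yes}-A_{\rm no}),\qquad A=W+A_{\rm no}+A_{\rm yes}. \tag{15}
$$

By induction, $-A\le V\le0$. In particular,

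$$
V_{\rm yes}-A_{\rm no}\le V_{\rm no}. \tag{16}
$$

The value $A_j$ at the root of $\mathcal T(j,a)$ satisfies $A_0\le4$ and $A_j\le4\cdot2^j+2A_{j-1}$. Hence $A\le4(J+1)W$ at every test.

Let $\Gamma(x,v)$ be the value $V$ at the root, where $x$ now collects all registers. This function does not depend on the columns.

**Lemma 11.** The function $\Gamma$ is tame, and $\Gamma(x,\lambda(x))$ is steep.

*Proof of tameness.* Give each leaf the weight of its parent. We show that a node of weight $W$ satisfies

$$
|\partial_iV|\le\mathsf p\min\{W_i,W\},\qquad|\partial_i\partial_lV|\le\mathsf p\min\{W_i,W_l\}.
$$

This holds at a leaf. Its target's weight is at most $2W$, and is at most twice the weight of each variable that the leaf uses.

When (15) is differentiated, the derivatives of the children of the same order enter through a convex combination. Every other term contains a derivative of $g$ or $\tilde h$, and these functions involve only variables of weight $W$. Such a derivative multiplies either a quantity of size $O(JW)$ or a first derivative of a child. The bounds therefore grow additively along a path. Paths have length at most $2J+1$, so the bounds remain polynomial.

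*Proof of steepness.* Use true claims, and start at the root. At each test, go to the yes-child if $r<\frac18$, go to the no-child if $r>\frac14$, and otherwise stop. Near the given point, $\Gamma$ equals the value at the stopping node, plus a constant and the terms $-Wh(r)$ of its ancestors. If $\operatorname{sgn}(\mathrm{out}_J)\ne e_P$, we do not reach the final leaf. Two cases remain.

*We stop at a leaf.* Let its target have register $x$, key $e$, and weight $W$. Move that register in the feasible direction $u=e-x$, for which $\|u\|_W=Wr>0$. By (∗), the leaf has derivative $-Wr/(2k)$. The bonus term of the target has nonpositive derivative. No other term depends on this register.

*We stop at a test.* Let it have register $x$, key $e$, and weight $W$, and again take $u=e-x$. The bonus term has derivative $Wh'(r)r\le-Wr$. The change in its gate contributes a nonpositive amount, by (16).

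No ancestor or descendant tests this register, and hints read from it are locally constant by (14). The only remaining dependence is through leaves that target this test. Such a leaf either has coefficient zero in (15), or has hint $e$ by (∗). Its contribution is nonpositive in either case.

In both cases the derivative is at most $-\|u\|_W/(2k)$. ∎

### B.4 Conversion to an ERM Problem

By Lemmas 10 and 11, the function

$$
G_1(x,v)=\Gamma(x,v)+M\sum_iW_i\big(v_i^2+\omega_i^2-2v_i\lambda_i(x)\big)
$$

is tame and steep. Here $\omega_i$ is the factor $\omega(\theta(\cdot))$ in $\lambda_i$, so that $\lambda_i^2=\omega_i^2$. Only the terms $v_i\lambda_i(x)$ depend on the columns.

Let $\tilde U_i$ be the multilinear extension of the column used by claim $i$, and define

$$
\Phi_i(a_0,\dots,a_b)=\sin\frac{\pi a_0}2\cdot\tilde U_i\Big(\sin\frac{\pi a_1}2,\dots,\sin\frac{\pi a_b}2\Big).
$$

The first and second partial derivatives of $\Phi_i$ are bounded by an absolute constant on all of $\mathbb R^{b+1}$. Moreover, $v_i\lambda_i(x)=4\Phi_i(a)$ when

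$$
a_0=\frac2\pi\arcsin\frac{v_i\omega_i}4,\qquad (a_1,\dots,a_b)=\sigma(\text{the name coordinates of claim }i). \tag{17}
$$

For each claim, introduce new variables $a^i\in[-2,2]^{b+1}$ of weight $W_i$. Replace $v_i\lambda_i(x)$ by $4\Phi_i(a^i)$, and apply Lemma 10 again with the maps (17). These maps do not depend on the columns. We obtain a tame and steep function

$$
G_2=G_0-8M\sum_iW_i\Phi_i(a^i),
$$

where $G_0$ is tame and independent of the columns.

Let $w$ be the vector of all variables, each multiplied by its weight. In these coordinates, the Hessian of $G_0$ has norm at most some $\gamma\le\mathsf p$. Define

$$
\Psi(w)=G_0+\frac\gamma2\|w\|^2+\iota_{\rm box}(w),\qquad 
f(w)=-8M\sum_iW_i\Phi_i(a^i)-\frac\gamma2\|w\|^2,
$$

where $\iota_{\rm box}$ is zero on the box and $+\infty$ outside it. Then $\Psi$ is convex and common to all inputs, and $\nabla f$ is $\mathsf p$-Lipschitz.

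Tameness bounds the oscillation of $F$ on the box by $\mathsf pP$, so we may take $w^0=0$ and $\Delta=\mathsf pP$. Steepness gives $\mathcal G(w)\ge1/\mathsf p$ unless $\operatorname{sgn}(\mathrm{out}_J)=e_P$. For a smaller inverse polynomial $\epsilon$, every $\epsilon$-stationary point therefore reveals $e_P$. Since announcing $e_P$ takes only $k$ bits, finding such a point requires $\Omega(P)$ bits.

It remains to write $f$ in the form (1). By Parseval's identity and Cauchy–Schwarz, the absolute values of the coefficients of $\tilde U_i$ sum to at most $\sqrt N$. A product of sines is an average of phase-shifted cosines of signed sums of its arguments. Hence $\Phi_i$ is a finite sum of terms

$$
c\cos\Big(\frac{\pi z^\top w}{2W_i}+\varphi\Big),\qquad z\in\{0,\pm1\}^d,\quad\|z\|^2\le b+1,\quad\varphi\in\tfrac\pi2\mathbb Z,
$$

with $\sum|c|\le\sqrt N$.

Each term is an instance with a description of $\mathsf p$ bits. The machine that owns the column can form it without communication. The quadratic term contributes $d$ further instances. Summing the smoothness constants gives $\bar L\le\mathsf p\sqrt P$, which establishes (13).

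For these problems, both terms in (2) are at most $\mathsf pP$. Both terms are also invariant under rescaling the objective and the variable. Given the parameters of the theorem, take the largest $P=2^J$ with $\mathsf pP\le B$, and rescale to match $\Delta$ and $\epsilon$. The two smoothness constants are then at most $L$ and $\bar L$, and $P\ge B/\log^CB$. ∎

## Appendix C. Proof of Theorem 8

Rescale so that $\bar L=\epsilon=1$. Then $\Delta\le Q$ and (3) holds. Set

$$
\Lambda=\lceil C\log(nQ)\rceil,\qquad \ell=\lceil Q^{1/4}+\Lambda\rceil,\qquad H=\lceil200Q\rceil.
$$

Broadcast one sample $S$ of size $m=\lceil C_0\ell^3\Lambda^2\rceil$.

**The target chain.** Let $w_{t+1}=w_t-\nabla f(w_t)+\zeta_t/10$, starting from $w^0$, with independent standard Gaussian vectors $\zeta_t$. By (3),

$$
f(w+h)\le f(w)+\nabla f(w)^\top h+\tfrac12\mathbb E(u_i^\top h)^2 .
$$

Since $\|u_i\|=1$, the noise adds at most $1/200$ per step in expectation. Thus $\sum_{t<H}\|\nabla f(w_t)\|^2$ has mean at most $2Q+H/100\le H/50$. Each of the following therefore holds with probability at least $49/50$:

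- this sum is at most $H$;
- a uniformly chosen iterate $w_t$, $t<H$, is $1$-stationary.

Divide the chain into blocks. A block that starts at $a$ ends after $\ell$ steps, or at time $H$, or when $\max_i|u_i^\top(w_t-a)|>\ell$, whichever comes first.

Except with probability $2nH^2e^{-\Lambda}$, the noise accumulated over any interval of at most $\ell$ steps is at most $\ell/2$ along every $u_i$. A block that ends for the third reason then has $\sum\|\nabla f(w_t)\|\ge\ell/2$, and so $\sum\|\nabla f(w_t)\|^2\ge\ell/4$. On these events there are at most $5H/\ell+1$ blocks.

**Simulating a block.** After one evaluation at $a$, every machine runs the same *draft* chain, with $\nabla f_{S,a}$ in place of $\nabla f$ and with shared noise $\zeta_t$. One allreduce determines where the block ends.

Draw further shared Gaussian vectors $\zeta_t'$. With sums taken over the steps of the block, define

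$$
q_t=10\big(\nabla f_{S,a}(w_t)-\nabla f(w_t)\big),\qquad Z=\sum q_t^\top\zeta_t,\qquad Z'=\sum q_t^\top\zeta_t',\qquad V=\sum\|q_t\|^2 .
$$

The scalars $Z$ and $Z'$ are affine in the local gradients, so one allreduce computes both. Accept the draft with probability $\frac12e^Z\cos Z'$, clipped to $[0,1]$. Otherwise try again with new noise.

The likelihood ratio of the target block to the draft block is $e^{Z-V/2}$. Given the draft, $\cos Z'$ has mean $e^{-V/2}$. Without clipping, the measure of accepted blocks would thus be exactly half the target law.

**The effect of clipping.** Call a block *good* if $V\le1/(8\Lambda)$. Let $\pi(a,S)$ be the probability that a target block starting at $a$ is not good.

The target chain is independent of $S$. Before the end of a block, the vectors averaged in $q_t$ have norm at most $\ell$. By (F1), $\|q_t\|^2\le C\ell^2\Lambda/m$, except with probability $2e^{-\Lambda}$. Hence $\pi(a,S)$ has mean at most $2\ell e^{-\Lambda}$ over $S$.

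To transfer this bound to the draft, stop just before the step that would make the running value of $V$ exceed $1/(8\Lambda)$. This is a stopping time, because $q_t$ is determined by $w_t$. The stopped likelihood ratio of draft to target has second moment at most $e^{1/(8\Lambda)}\le2$ under the target. By Cauchy–Schwarz, a draft fails to be good with probability at most $\sqrt{2\pi(a,S)}$.

Clipping occurs only if $|Z|>1/2$ or $|Z'|>1/2$. By the Gaussian martingale tail bound, the probability that this happens on a good block is at most $4e^{-\Lambda}$. Also, $e^{2Z}\mathbf 1_{\rm good}$ has mean at most $2$. Another use of Cauchy–Schwarz shows that the measure of accepted blocks is within

$$
O\big(\sqrt{\pi(a,S)}+e^{-\Lambda/2}\big)
$$

of half the target law in total variation.

**Conclusion.** Up to this error, each trial can be coupled with an ideal trial that flips a fair coin and returns a target block on heads. The starting points of the ideal blocks are independent of $S$. Allow $\Lambda$ trials per block. The simulation then reproduces the target chain, except with probability $O(H\Lambda\sqrt\ell\,e^{-\Lambda/2})$. This is below $1/10$ when the constant in $\Lambda$ is large.

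We output a uniformly chosen iterate, and abort if the number of blocks exceeds $5H/\ell+1$. The method succeeds with probability at least $2/3$. It uses $O(m+\Lambda(H/\ell+1))$ rounds, which is the stated bound, and all local computations have polynomial size. ∎
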